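# The price of overlap in board packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the board packing problem, rectangles are bought and placed on an $m\times n$ board of gains, and they may overlap. We ask by what factor the optimal profit can drop when overlap is forbidden, and call this factor the price of overlap. With negative gains it is infinite. For non-negative gains and costs, and $2\le m\le n$, we prove that it is $\Theta(\min\{m,\log n\})$. The upper bound combines a new covering lemma with a recent theorem on weighted independent sets of rectangles. If the gains are non-negative, all costs are zero, and $n$ is polynomially bounded in $m$, then the price is $\Theta(\log m/\log\log m)$. For non-negative gains and costs we also show that the price is bounded by a constant for squares, and by $6d$ for rectangles of $d$ sizes.

*Keywords:* Combinatorial optimization; Covering; Packing; Worst-case analysis

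## 1. Introduction

A board has $m$ rows and $n$ columns, and each of its cells carries an integer gain. We have a finite set $R$ of rectangles, where $r\in R$ has integer height $h_r$, width $w_r$ and cost $c_r\ge 0$. Each rectangle may be bought once and put, without rotation, on any $h_r\times w_r$ block of cells. The profit is the total gain of the cells covered at least once, less the cost of the rectangles bought.

This is the *board packing problem* (BoPP) of Abraham, Dosa, Hvattum, Olaj, & Tuza (2023). In an earlier version (Dosa, Hvattum, Olaj, & Tuza, 2020) the rectangles had to be pairwise disjoint. The two optima can differ. Take the board

$$\begin{bmatrix}1&0&1\\0&0&0\\1&0&1\end{bmatrix}$$

and four $2\times2$ squares of cost zero. With overlap the profit is 4. Without it the profit is 1, since every position of a square includes the central cell. We study how large this ratio can become. It measures how much can be lost by using the disjoint model in an application where overlap is possible.

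Both kinds of model appear in the literature on covering. For example, Jin, Li, Wang, Zhang, & Zhang (2017) maximize the weight covered by translates of a rectangle that may overlap, while the rectangle blanket problem (Demiröz, Altınel, & Akarun, 2019) requires disjoint rectangles. We know of no earlier worst-case comparison of the two board packing optima. Two lines of research come close to the question.

The first concerns covering lemmas. By Vitali's lemma, a finite family of axis-parallel squares has a disjoint subfamily covering a constant fraction of its area; see Dall'Ara (2025) for the history of the constant. This fails for rectangles, where Córdoba & Fefferman (1975) obtained a subfamily with controlled overlap instead. These results measure area and leave the selected sets in place. With arbitrary gains, selection alone is too weak. Put $k$ squares of side $k$ with their top left corners at $(1,1),\dots,(k,k)$, and give gain 1 to their top right corners and gain 0 to all other cells. A disjoint subfamily keeps only one of the $k$ units of gain. Our logarithmic bounds therefore depend on the freedom to *move* the rectangles.

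The second concerns rectangle intersection graphs. Suppose that no point lies in more than $\omega$ rectangles of a family. Asplund & Grünbaum (1960) split such a family into $O(\omega^2)$ disjoint subfamilies, and Chalermsook & Walczak (2021) improved this to $O(\omega\log\omega)$. Zerbib (2026) found a disjoint subfamily containing an $\Omega(1/\omega)$ fraction of the members. This has since been extended to weights; see Gajjala, Khan, Raman, & Ray (2026). To apply such a result we need to bound $\omega$. We show that the rectangles can always be rearranged, without uncovering any cell, so that $\omega=O(\log n)$. For rectangles of cost zero, a different rearrangement goes below the resulting logarithmic bound.

Table 1 lists the results.

**Table 1.** The price of overlap for non-negative gains and costs, $m\le n$.

| Rectangles | Costs | Boards | Price |
|---|---|---|---|
| arbitrary | arbitrary | $m\times n$ | $\Theta(\min\{m,\log n\})$ |
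| arbitrary | zero | $m\times n$, $n\le m^{O(1)}$ | $\Theta(\log m/\log\log m)$ |
| at most $d$ sizes | arbitrary | all | between $d$ and $6d$ |
| squares | arbitrary | all | between 4 and 1021 |

Section 2 treats arbitrary rectangles, Section 3 treats restricted sets of rectangles, and Section 4 contains concluding remarks.

## 2. Price of overlap in Board Packing

Logarithms are binary. A *box* is the product of an interval of rows and an interval of columns. A *placement* of $r$ is a box of size $h_r\times w_r$ in the board, and $P_r$ denotes the placement of $r$ in the solution under discussion. The total gain of a set $X$ of cells is $g(X)$. A solution with pairwise disjoint placements is a *packing*.

Let $\mathrm{OPT}$ be the largest profit of a solution, and $\mathrm{DIS}$ the largest profit of a packing. The *price of overlap* of a class of instances is the least $\rho\ge1$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{DIS}$ throughout the class. It is infinite if there is no such $\rho$. We write $\rho(m,n)$ for the price on $m\times n$ boards with non-negative gains, and $\rho_0(m,n)$ when, in addition, all costs are zero.

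**Theorem 1.** *Let $2\le m\le n$.*

- *(i) If $n\ge3$, the price of overlap on $m\times n$ boards with gains in $\{-1,1\}$ is infinite, even for costs zero.*
- *(ii) $\rho(m,n)=\Theta(\min\{m,\log n\})$.*
- *(iii) For $m\ge16$ we have $\rho_0(m,n)=\Omega(\log m/\log\log m)$, even for gains in $\{0,1\}$, and*
$$\rho_0(m,n)=O\Big(\min\Big\{\log m,\ \frac{\log m}{\log\log m}+\log\log n\Big\}\Big).$$

The bounds in (iii) match whenever $\log\log n=O(\log m/\log\log m)$, and in particular when $n$ is polynomially bounded in $m$.

**Proof of (i).** Give gain 1 to the cells $(1,1)$ and $(1,3)$, and gain $-1$ to all other cells. Take two $1\times2$ rectangles of cost zero. No placement has positive gain, so $\mathrm{DIS}=0$. Overlapping the two rectangles at $(1,2)$ gives profit 1. □

From now on all gains are non-negative. In an optimal solution, assign each covered cell to one rectangle covering it, and let $S_r\subseteq P_r$ be the set of cells assigned to $r$. The numbers $\pi_r=g(S_r)-c_r$ sum to $\mathrm{OPT}$. They are non-negative, since deleting a rectangle with $\pi_r<0$ would raise the profit. If the members of a subfamily $F$ have pairwise disjoint placements, then

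$$\mathrm{DIS}\ \ge\ \sum_{r\in F}\big(g(P_r)-c_r\big)\ \ge\ \sum_{r\in F}\pi_r. \tag{1}$$

Call a solution *irreducible* if no proper subset of its rectangles can be placed so as to cover all the cells that the solution covers. An optimal solution with the fewest rectangles is irreducible.

### 2.1. Rectangles with arbitrary costs

The following lemma is purely geometric. The use of Hall's theorem in its proof is familiar from the expansion lemma of kernelization (see Thomassé, 2010).

**Lemma 1.** *In an irreducible solution, every cell is covered at most $16\min\{m,\ \log m+\log n+1\}$ times.*

**Proof.** Fix a cell $p$, and let $R_p$ be the set of rectangles covering it. A *quadrant* is a box with $p$ as one corner and a corner of the board as the opposite one. Intersecting a placement from $R_p$ with one of the four quadrants gives a *piece*, which is a box with corner $p$.

In each quadrant keep only the inclusion-maximal pieces. For each of them, name one rectangle that produces it as its *owner*. The kept pieces have the same union as the placements from $R_p$.

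The *class* of a kept piece of size $\alpha\times\beta$ consists of its quadrant and the pair $(\lfloor\log\alpha\rfloor,\lfloor\log\beta\rfloor)$. Within a quadrant, the kept pieces have distinct heights, and their widths decrease as their heights increase. Along this order, $\lfloor\log\alpha\rfloor-\lfloor\log\beta\rfloor$ increases at every change of class. Hence the total number $\kappa$ of classes is at most $4\min\{m,\log m+\log n+1\}$.

Suppose that $|R_p|>4\kappa$. Call a rectangle and a class *adjacent* if the rectangle owns a piece of that class. Let $\Gamma(G)$ be the set of classes adjacent to members of $G$, and choose an inclusion-minimal $G\subseteq R_p$ with $|G|>4|\Gamma(G)|$.

Every non-empty $\Delta\subseteq\Gamma(G)$ has at least $4|\Delta|$ neighbors in $G$. Otherwise, deleting these neighbors would leave a proper subset $G'$ of $G$ with
$$|G'|>4|\Gamma(G)|-4|\Delta|\ge4|\Gamma(G')|.$$
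By Hall's theorem, we can give each class in $\Gamma(G)$ four adjacent members of $G$, using no rectangle twice. At least one member of $G$ is left over.

The pieces of a class with pair $(i,j)$ lie in a box of size at most $2^{i+1}\times2^{j+1}$. Each rectangle adjacent to the class has size at least $2^i\times2^j$, so the four rectangles given to the class can cover this box. Move them accordingly, and delete the leftover members of $G$. Every piece owned by a member of $G$ is still covered. So is every other kept piece, because its owner has not moved. This contradicts irreducibility. □

We also need the weighted extension of Zerbib's theorem.

**Theorem A** (Zerbib, 2026, for unit weights; Gajjala et al., 2026). *There is an absolute constant $A$ with the following property. Take a finite family of axis-parallel rectangles with non-negative weights, such that no point lies in more than $\omega$ of them. Then some pairwise disjoint subfamily has at least a $1/(A\omega)$ fraction of the total weight.*

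This recent result is used only for the upper bound in (ii). Using Chalermsook & Walczak (2021) in its place would cost an additional factor $O(\log\omega)$ in that bound.

**Proof of (ii).** For the upper bound, apply Theorem A to an irreducible optimal solution with the weights $\pi_r$. We shrink the placements slightly, so that they intersect only if they share a cell. Lemma 1 and (1) give
$$\mathrm{OPT}\le16A\min\{m,\log m+\log n+1\}\cdot\mathrm{DIS}.$$

For the lower bound, let $k\ge1$ satisfy $2k\le m$ and $2\cdot36^k\le n$. We construct an instance with $\mathrm{OPT}\ge k$ and $\mathrm{DIS}=1$. This suffices, because $\min\{m,\log n\}$ is bounded when no such $k$ exists.

We work in the first $2k$ rows and the first $2\cdot36^k$ columns. For $1\le i\le k$, *ring $i$* consists of the central $2\cdot36^i$ of these columns, without the central $2\cdot36^{i-1}$. The rows $i$ and $2k+1-i$ have *index $i$*. A cell in ring $i$ and in a row of index $i$ gets gain $6^{k-i}$. All other cells of the board get gain 0. With $B_i=2\cdot6^{k+i}$, each row of index $i$ has total gain $\frac{35}{36}B_i$.

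Rectangle $i$ has height $2(k-i+1)$ and width $2\cdot36^i$. Its *home* is the placement in the rows $i,\dots,2k+1-i$ and the central columns. The positive cells in this home are exactly those in the two rows of index $i$. Their total gain is $G_i=\frac{35}{18}B_i$, and we set $c_i=G_i-1$. Putting every rectangle at home gives profit $k$.

We claim that every other placement of rectangle $i$ has gain less than $G_i$.

1. Suppose that it does not occupy the same rows as the home. Then it meets at most one row of index $i$. From a row of index $j\ne i$ it collects at most $6^{-|i-j|}B_i$. For $j<i$ this follows from the total gain of the row, and for $j>i$ from the width of the rectangle. These rows together contribute less than $\frac45B_i<\frac{35}{36}B_i$.

2. Suppose that it is the home shifted sideways by $\delta\ge1$ columns. It loses at least $\delta'=\min\{\delta,35\cdot36^{i-1}\}$ columns of ring $i$, each worth $2\cdot6^{k-i}$. It acquires $\min\{\delta,2\cdot36^i\}\le3\delta'$ columns, each worth at most one sixth as much.

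The claim follows. Since gains are integers, a rectangle away from home contributes at most 0 to the profit of a packing. Any two homes intersect, so $\mathrm{DIS}=1$. □

In this instance, profit $k$ requires all $k$ rectangles to be at home. Hence Lemma 1 is also tight up to a constant factor.

### 2.2. Rectangles of cost zero

**Proof of the lower bound in (iii).** Let $k\ge2$ be the largest integer with $k^{2k}\le m$, so that $k=\Theta(\log m/\log\log m)$. We show that $\rho_0(m,n)\ge k/13$. The rectangles are specified by digits, a device also used in lower bounds for $\varepsilon$-nets (Pach & Tardos, 2013).

Number the rows and columns from 0, and write the integers in $[0,k^{2k})$ with $k$ digits in base $k^2$. For $0\le i\le k$, a *block of depth $i$* is obtained by fixing each of the first $i$ digits to a multiple of $k$. There are $k^i$ such blocks, each an interval of length $\ell_i=k^{2(k-i)}$. Let $Y_i$ be their union, and let $\mu_i$ be the uniform probability measure on $Y_i$.

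Put $Z_i=Y_i\times Y_{k-i}$. The cells of $Z_0\cup\dots\cup Z_k$ get gain 1, and all others get gain 0. For each $i$ we supply $k^k$ rectangles of size $\ell_i\times\ell_{k-i}$, which suffice to cover $Z_i$.

We have $|Z_i|=k^{3k}$. For $i\ge1$, the set $Z_i$ meets $Z_0\cup\dots\cup Z_{i-1}$ in $Y_i\times Y_{k-i+1}$, which has $k^{3k-1}$ cells. Thus $\mathrm{OPT}=k\cdot k^{3k}$.

Every interval $J$ of $\ell_i$ integers satisfies

$$\mu_j(J)\le k^{-i}\quad(j\ge i),\qquad \mu_j(J)\le k^{-i}k^{-(i-j)}\quad(j\le i), \tag{2}$$

$$\mu_i(J)\le\mu_k(J)+2k^{-i-1}. \tag{3}$$

Indeed, the gaps between blocks of depth $i$ have length at least $(k-1)\ell_i$, so $J$ meets at most one such block. This gives the first part of (2). The second part is the bound $|J|/|Y_j|$. For (3) we may assume $i<k$. Cut the block met by $J$, if there is one, into $k$ equal intervals. Each has measure $k^{-i-1}$ under both $\mu_i$ and $\mu_k$, and $J$ contains all but at most two of the intervals that it meets.

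Let $\nu_j=\mu_j\times\mu_{k-j}$ and $\lambda=\mu_k\times\mu_k$. For a placement $P$ of size $\ell_i\times\ell_{k-i}$, applying (2) and (3) in both coordinates gives
$$\nu_j(P)\le k^{-k}k^{-|i-j|},\qquad \nu_i(P)\le\lambda(P)+4k^{-k-1}.$$
Since $\sum_{j\ne i}k^{-|i-j|}\le2/(k-1)\le4/k$, we obtain
$$k^{-3k}g(P)\le\sum_j\nu_j(P)\le\lambda(P)+8k^{-k-1}.$$
A packing has at most $(k+1)k^k$ members, and their $\lambda$-measures sum to at most 1. Therefore $k^{-3k}\,\mathrm{DIS}\le1+8(k+1)/k\le13$. □

For the upper bound we use a hierarchy of grids. Let $L=\lfloor\log m\rfloor$ and $L'=\lfloor\log n\rfloor$, and number rows and columns from 1 again. For $0\le a\le L$, cut the rows after the positions $\lfloor tm/2^a\rfloor$, $0<t<2^a$. We call the resulting parts the *basic row intervals of level $a$*. Passing to the next level splits each of them in two, so any two basic row intervals are nested or disjoint. Basic column intervals of levels $0,\dots,L'$ are defined in the same way.

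The *type* of a rectangle $r$ that fits on the board is
$$(a_r,b_r)=\big(\lfloor\log(m/h_r)\rfloor,\ \lfloor\log(n/w_r)\rfloor\big).$$
A *frame* of type $(a,b)$ is the product of a basic row interval of level $a$ and a basic column interval of level $b$. A frame of the type of $r$ has between $h_r$ and $2h_r$ rows, and between $w_r$ and $2w_r$ columns. We use two facts.

- **(F1)** A placement of $r$ meets at most two basic row intervals of level $a_r$, and at most two basic column intervals of level $b_r$.
- **(F2)** A box with between $h_r$ and $2h_r$ rows and between $w_r$ and $2w_r$ columns is a union of four placements of $r$. So $r$ can collect a quarter of its gain without leaving it.

The next lemma handles placements that are concentrated around few rows. Its last step is the usual interval-tree decomposition (cf. Agarwal, van Kreveld, & Suri, 1998).

**Lemma 2.** *Let all costs be zero. If the placements $P_r$ of some distinct rectangles each meet one of $T\ge1$ marked rows, then $g(\bigcup P_r)\le48(1+\log T)\cdot\mathrm{DIS}$.*

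**Proof.** First suppose that all the placements lie within an interval $I$ of rows and meet the same row $y$. We find a packing of some of these rectangles, within the rows $I$, with gain at least $g(\bigcup P_r)/48$.

Assign each covered cell to one placement containing it. By (F1), each $r$ has a basic column interval $C_r$ of level $b_r$ that contains at least half of the gain assigned to $r$. At least half of the gain retained in this way lies on one side of $y$, where $y$ belongs to both sides. Let $I^+$ be the part of $I$ on that side, and number its rows $1,\dots,H$ starting from $y$.

Let $\eta_r$ be the power of two with $h_r\le\eta_r<2h_r$. Let $X_r$ be the product of the first $\min\{\eta_r,H\}$ rows of $I^+$ with $C_r$. Then $g(\bigcup X_r)\ge g(\bigcup P_r)/4$. Call $r$ *tall* if $2\eta_r>H$, and *short* otherwise.

Among the tall rectangles, keep one for each inclusion-maximal interval $C_r$. These intervals are disjoint. Since $H<4h_r$ and $h_r\le|I|$, the box $I^+\times C_r$ is covered by eight placements of $r$ inside $I\times C_r$. Choosing the best one for each kept $r$ gives a packing with at least $1/8$ of the gain of $\bigcup_{\text{tall}}X_r$.

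Among the short rectangles, keep one for each inclusion-maximal box $X_r$. If the column intervals of two kept rectangles meet, then they are strictly nested, and the narrower one has the larger $\eta$. Let $f_r$ be the sum of $\eta_{r'}$ over the kept $r'$ with $C_{r'}\supsetneq C_r$. The summands are distinct powers of two below $\eta_r$, so $f_r+\eta_r<2\eta_r\le H$.

Give $r$ the box formed by the rows $f_r+1,\dots,f_r+\eta_r$ of $I^+$ and the columns $C_r$. In each column these boxes follow one another from row 1, without gaps or overlaps. So they are disjoint and cover $\bigcup_{\text{short}}X_r$. By (F2), some packing collects a quarter of their gain. The better of the two packings has gain at least $g(\bigcup X_r)/12\ge g(\bigcup P_r)/48$.

In general, let the marked rows be $y_1<\dots<y_T$. Put $y_0=0$, and $y_t=m+1$ for $t>T$. Among the indices of the marked rows met by a placement, choose the index $t$ divisible by the highest power $2^v$ of two. The placement lies strictly between $y_{t-2^v}$ and $y_{t+2^v}$. For fixed $v$, these intervals of rows are disjoint for different $t$, so the packings obtained above can be combined. There are at most $1+\log T$ values of $v$. □

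**Proof of the upper bound in (iii).** Consider the rectangles of an optimal solution. By (F1), each $r$ has a frame $F_r=I_r\times C_r$ of its own type that meets $P_r$ and satisfies
$$s_r:=g(S_r\cap F_r)\ge g(S_r)/4.$$
Thus $\mathrm{OPT}\le4\sum_r s_r$, and the sets $S_r\cap F_r$ are pairwise disjoint.

Frames of the same row level $a$ are nested or disjoint. Applying (F2) to the maximal frames $F_r$ of that level gives $\sum_{a_r=a}s_r\le4\,\mathrm{DIS}$. Hence
$$\mathrm{OPT}\le16(L+1)\,\mathrm{DIS}.$$
This is the bound $O(\log m)$, and it allows us to assume $L\ge16$.

To improve it, we serve about $\frac12\log L$ consecutive levels together, in a small part of the board. The rectangles that lose their places elsewhere provide the extra material needed there. Put
$$q=\lfloor\tfrac12\log L\rfloor,\qquad Q=2^q,\qquad D=\lfloor L/q\rfloor+1.$$
Then $Q\le\sqrt L$ and $q\le\sqrt L/2$, so $D\ge2Q$.

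The *tier* of $r$ is $\tau_r=\lfloor a_r/q\rfloor\in\{0,\dots,D-1\}$. Its *band* is the basic row interval of level $q\tau_r$ that contains $I_r$. Let $F_r^+$ be the product of this band with $C_r$. It is a disjoint union of at most $Q/2$ frames of the type of $r$.

Let $N_t$ be the number of rectangles of type $t$ in the solution. For each type that occurs, list the top rows of the corresponding intervals $I_r$ in increasing order, with repetitions. Declare the entries in positions $\lceil jN_t/Q\rceil$, $1\le j\le Q$, to be *cut rows*. A *lane* is a maximal interval of rows that contains no cut row of any type. Each lane contains fewer than $N_t/Q$ entries from the list of type $t$.

Call $r$ *exceptional* if its band contains a cut row. Otherwise call it *regular*; its band then lies in a single lane.

*Exceptional rectangles.* There are at most $Q(L+1)(L'+1)$ cut rows. For each cut row and each row level, at most $Q/2$ basic intervals of that level lie in the corresponding band through the cut row.

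For every exceptional $r$, mark the first row, the last row and the $\lceil|I_r|/2\rceil$-th row of $I_r$. The number of marked rows is at most
$$\tfrac32Q^2(L+1)^2(L'+1)\le2(L'+1)^4.$$
Fewer than $h_r$ rows lie between consecutive marks of $I_r$. As $P_r$ meets the rows $I_r$, it meets a marked row. By Lemma 2,

$$\sum_{r\text{ exceptional}}s_r\le48\big(2+4\log(L'+1)\big)\,\mathrm{DIS}. \tag{4}$$

*Regular rectangles.* Give each lane one of the $D$ tiers, uniformly and independently at random. A regular rectangle is *active* if its lane receives its tier. An active rectangle of type $t$ is *good* if at most $2N_t/Q$ rectangles of type $t$ are active.

Condition on a regular rectangle $r$ of type $t$ being active. Its own lane contains fewer than $N_t/Q$ active rectangles of type $t$. The expected number in the other lanes is at most $N_t/D$. By Markov's inequality, that number exceeds $N_t/Q$ with probability at most $Q/D\le1/2$. So each regular rectangle is good with probability at least $1/(2D)$, and we can fix an outcome with
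$$\sum_{r\text{ good}}s_r\ge\frac1{2D}\sum_{r\text{ regular}}s_r.$$

The boxes $F_r^+$ of good rectangles are nested or disjoint. Indeed, boxes in different lanes are disjoint, while in one lane all the bands have the same level. Choose one good rectangle for each maximal box $F_r^+$, and split the box into frames of that rectangle's type.

The resulting frames are pairwise disjoint, and their total gain is at least $\sum_{r\text{ good}}s_r$. At most $(2N_t/Q)(Q/2)=N_t$ of them have type $t$. We can therefore give each frame its own rectangle of the same type and apply (F2). This yields

$$\sum_{r\text{ regular}}s_r\le8D\cdot\mathrm{DIS}. \tag{5}$$

Since $D=O(\log m/\log\log m)$, adding (4) and (5) completes the proof of Theorem 1. □

## 3. The effect of the rectangle sizes

The lower bounds in Theorem 1(ii) and (iii) use many sizes and very different aspect ratios. The next result shows that the price stays bounded if there are few sizes, or if all rectangles are squares. Rectangles of the same size may have different costs.

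**Theorem 2.** *Consider boards of all dimensions, with non-negative gains and costs.*

- *(i) For rectangles of at most $d$ sizes, the price of overlap is at least $\max\{4,d\}$ and at most $6d$.*
- *(ii) For squares of arbitrary sizes, it is at least 4 and at most 1021.*

The lower bounds come from the example in Section 1, and from the proof of Theorem 1(ii) with $k=d$. For the upper bounds, take an irreducible optimal solution. By (1), it suffices to split it into $6d$ and 1021 packings, respectively.

**Proof of (i).** In any subfamily of placements of size $h\times w$, take a leftmost one. Together with the members that meet it, it lies in a box with fewer than $3h$ rows and fewer than $2w$ columns. Six rectangles of this size can cover that box. By irreducibility, the leftmost member therefore meets at most five others. Greedy coloring splits the rectangles of each size into six packings. □

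**Proof of (ii).** We first show that no cell is covered by 257 squares. Suppose that one is. Make it the origin, with $x$ increasing to the right and $y$ upwards, and write these squares as $[x_i^-,x_i^+]\times[y_i^-,y_i^+]$.

By irreducibility, each square covers a cell that no other square covers. At least 65 of the squares have such a cell in the same quadrant, say the upper left one. Their pieces in this quadrant are pairwise incomparable, so they can be ordered with both $x_i^-$ and $y_i^+$ increasing.

By the theorem of Erdős & Szekeres (1935), nine of them have monotone side lengths. The reflection $(x,y)\mapsto(-y,-x)$ preserves the quadrant and reverses the order. We may thus assume that the side lengths are non-decreasing, and then $x_i^+$ increases too. Applying the same theorem to $y_i^-$ leaves two cases.

1. *There are three squares with $y_i^-$ non-increasing.* Their ranges of rows are nested. Shift the second square to the left until its left side is aligned with that of the first. It now contains the first square. The cells it has vacated satisfy $0<x\le x_2^+$, so they lie in the third square. Hence the first square can be deleted.

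2. *There are five squares with $y_i^-$ increasing.* The first four lie in the box $X=[x_1^-,x_4^+]\times[y_1^-,y_4^+]$. The fifth covers all cells of $X$ with $x,y\ge0$. Move the fourth square so that its lower left corner coincides with that of the first, which it then contains. It has moved at most $|x_1^-|$ columns to the left and at most $|y_1^-|$ rows down.

   Among the cells of $X$ that it misses, those with $y<0$ lie in a box with at most $|x_1^-|$ columns and $|y_1^-|$ rows. The same holds for those with $x<0$. Each of these two boxes is smaller than the first square, so the second and third squares can cover them. Again the first square can be deleted.

Both cases contradict irreducibility, so each cell is covered at most 256 times. In any subfamily, a square that meets a smallest member contains one of its four corner cells. That member therefore meets at most $4\cdot255=1020$ others, and greedy coloring gives at most 1021 packings. □

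## 4. Conclusions

We have compared board packing with and without overlap. For non-negative gains and costs, the worst-case ratio of the two optima is now known up to a constant factor for all board dimensions. On an $n\times n$ board it is $\Theta(\log n)$, and it falls to $\Theta(\log n/\log\log n)$ when the rectangles cost nothing. Under the same sign assumptions, the disjoint model loses only a constant factor for squares or for a fixed number of sizes. With negative gains it offers no guarantee.

Two questions remain open. For rectangles of cost zero on extremely long boards, we only know that the price lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. For rectangles of one size with arbitrary non-negative costs, it lies between 4 and 6, and we do not know its exact value.
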